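# A sharp analysis of gradient penalties for the Wasserstein distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient penalties are a standard way to impose the Lipschitz constraint in the dual form of the Wasserstein distance. However, the penalty weight $\lambda$ and the points where the penalty is applied are chosen heuristically. We determine how accurate the resulting objective can be. For distributions on the unit ball of $\mathbb R^d$, $d\ge4$, the worst-case bias of WGAN-GP is $\lambda^{-1/(d-1)}$ up to universal constants. We construct a new sampler of penalty points whose bias is $\lambda^{-1/\beta_d}$ up to logarithms, where $\beta_d=\max\{\frac{d+3}4,\frac{d^2+1}{3d-1}\}\approx d/3$, and prove that no minibatch sampler has a better exponent. For a given penalty density, we also find the exact constant with which the penalty controls the distance to a 1-Lipschitz function. This gives dimension-free guarantees for Gaussian-smoothed data.

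## 1 INTRODUCTION

The Wasserstein distance between two distributions on $\mathbb R^d$ is widely used as a training loss (Arjovsky et al., 2017). It is usually computed from the dual formula
$$
W(P,Q)=\sup_{g\in\mathrm{Lip}_1}\ \mathbb E_Q[g]-\mathbb E_P[g],\tag{1}
$$
where $\mathrm{Lip}_1$ is the set of 1-Lipschitz functions. The constraint is hard to impose, so Gulrajani et al. (2017) replaced it with a penalty at random points $Z\sim\sigma$. In one-sided form (Petzka et al., 2018), the objective is
$$
G^\sigma_\lambda(P,Q)=\sup_f\ \mathbb E_Q[f]-\mathbb E_P[f]-\lambda\,\mathbb E_\sigma[\mathcal E_f^2],
\qquad \mathcal E_f=(|\nabla f|-1)_+ .\tag{2}
$$
Their method, WGAN-GP, takes
$$
Z=X+T(Y-X),\qquad X\sim P,\quad Y\sim Q,\quad T\sim\mathrm{unif}(0,1)\ \text{ independent}.\tag{3}
$$

How close is Eq. (2) to Eq. (1), and where should the penalty be placed? We give three answers. (i) WGAN-GP converges to $W$ for all distributions on the unit ball, but accuracy $\varepsilon$ requires $\lambda=(\Theta(1)/\varepsilon)^{d-1}$ in the worst case (Sec. 3). (ii) A different choice of $Z$ reduces the exponent of $1/\varepsilon$ to about $d/3$, and this is optimal (Sec. 4). (iii) Once the data are smoothed with Gaussian noise, a weight independent of $d$ suffices (Sec. 5). Our main result is Thm. 3, which gives the minimax exponent in every dimension $d\ge2$.

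## 2 PRELIMINARIES

Sec. 2.1 states the problem. Sec. 2.2 reviews earlier work and what it leaves open. Sec. 2.3 gives the facts about optimal transport used in the proofs.

### 2.1 Setup

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and $P,Q$ have finite first moments. A *critic* is a $C^1$ function on $\mathbb R^d$ with bounded gradient. The supremum in Eq. (2) is over all critics, with exact expectations. We therefore study the objective itself, and not errors due to a network architecture or to finite samples.

Mollifying an optimal $g$ shows that $G_\lambda^\sigma\ge W$. We call $G_\lambda^\sigma-W$ the *bias*. The two-sided penalty $(|\nabla f|-1)^2$ gives the same supremum (App. A), so all bounds on the bias apply to it too.

A *$k$-sampler* is a randomized rule that receives $k$ independent points from each of $P$ and $Q$ and returns a point $Z\in\mathbb R^d$. It may depend on $\lambda$, and $\sigma$ is the law of its output. Examples include Eq. (3), perturbed data points (Kodali et al., 2017), and interpolation along an optimal matching of the minibatch.

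**Problem statement.** *For $P,Q$ supported in the unit ball, find the worst-case bias of the sampler in Eq. (3), and the smallest worst-case bias attainable by any $k$-sampler.*

We write $\lesssim$ for inequalities up to factors depending only on $d$.

### 2.2 Prior Work on the Accuracy of Gradient Penalties

**The original argument:** Gulrajani et al. (2017) motivated Eq. (3) by the fact that an optimal $g$ has unit slope between optimally coupled points. Petzka et al. (2018) noted that this does not justify drawing $X$ and $Y$ independently. Experiments later found large errors in the estimated distance (Mallasto et al., 2019; Stanczuk et al., 2021; Korotin et al., 2022).

**Congested transport:** The closest work is that of Milne and Nachman (2022). For distributions with suitably regular densities on a bounded domain, they proved that the WGAN-GP objective equals a congested transport cost. Our Lemma 2 is the easy direction of their duality. Their result identifies what is being computed. To our knowledge, neither the worst-case size of the bias nor the best sampler has been determined.

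**Regularized transport:** Rates for regularized transport problems are often proved by replacing an optimal coupling with a product coupling inside small blocks (Carlier et al., 2017; Eckstein and Nutz, 2024). Carlier et al. (2023) exploit the second-order behavior of the cost to sharpen such rates. We use both ideas. Ordinary blocks give only the upper bound $\lambda^{-1/(d+1)}$ for WGAN-GP.

**Transport densities:** De Pascale et al. (2004) and Santambrogio (2009) bounded the optimal flow relative to Lebesgue measure on a bounded domain. Sec. 5 needs such a bound relative to a general density, with the best constant.

### 2.3 Geometry of Optimal Transport

The supremum in Eq. (1) is attained by some $g$, and an optimal coupling $\pi$ is concentrated on
$$
\Gamma=\{(x,y):g(y)-g(x)=|y-x|\}
$$
(Villani, 2009, Thm. 5.10). The function $g$ increases at unit rate along each segment $[x,y]$ with $(x,y)\in\Gamma$. A maximal nondegenerate segment with this property, possibly unbounded, is called a *ray*. It is classical that nearby rays are almost parallel away from their ends (Evans and Gangbo, 1999; Caffarelli et al., 2002).

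**Lemma 1 (Nearby rays are almost parallel).** *Let $v,v'$ be unit vectors. If $g$ increases at unit rate from $z-av$ to $z+av$, and from $z'-av'$ to $z'+av'$, then $|v-v'|\le|z-z'|/a$.*

*Proof.* Put $\delta=z-z'$ and $u=a(v+v')$. Then
$$
\begin{aligned}
4a&=[g(z+av)-g(z'-av')]+[g(z'+av')-g(z-av)]\\
&\le|u+\delta|+|u-\delta|\le2\sqrt{|u|^2+|\delta|^2}.
\end{aligned}
$$
Square this and use $|u|^2=4a^2-a^2|v-v'|^2$. ∎

The next result is needed only in Sec. 5. It is the Euclidean case of the localization theorem of Klartag (2017); see also Ohta (2018, Thms. 1.1 and 1.2).

**Theorem 1 (Needle decomposition).** *Let $\int(1+|z|)|q|\,dz<\infty$ and $\int q\,dz=0$, and let $g$ maximize $\int qg\,dz$ over $\mathrm{Lip}_1$. Let $\mathcal T$ be the set of points lying on exactly one ray of $g$. Then $q=0$ almost everywhere outside $\mathcal T$, and Lebesgue measure on $\mathcal T$ disintegrates over the rays as $\int\mu_I\,d\nu(I)$. For $\nu$-almost every ray $I$, the measure $\mu_I$ has a density $J_I$ on $I$ with $J_I^{1/(d-1)}$ concave, and $\int q\,d\mu_I=0$.*

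## 3 AN ESTIMATOR VIEW OF WGAN-GP

Call a random pair $(Z,U)\in\mathbb R^d\times\mathbb R^d$ an *unbiased estimator* if
$$
\mathbb E[U\cdot\nabla f(Z)]=\mathbb E_Q[f]-\mathbb E_P[f]\quad\text{for every critic }f.\tag{4}
$$
Estimators of this form involve two separate choices: a flow of probability mass, and the distribution from which $Z$ is importance sampled (Jankowiak and Obermeyer, 2018; Parmas and Sugiyama, 2021). The penalty fixes the second choice and leaves the first free.

**Lemma 2 (Every estimator bounds the objective).** *If $(Z,U)$ is an unbiased estimator with $Z\sim\sigma$, then*
$$
G^\sigma_\lambda(P,Q)\le\mathbb E|U|+\frac{\mathbb E|U|^2}{4\lambda}.
$$

*Proof.* Take expectations in $U\cdot\nabla f\le|U|+|U|\mathcal E_f\le|U|+|U|^2/(4\lambda)+\lambda\mathcal E_f^2$. ∎

We therefore want a nearly optimal flow whose importance weights have a small second moment. The optimal flow itself may be singular with respect to $\sigma$, so it has to be spread out. A path of length $r$ can move sideways by $w$ at an extra cost of only about $w^2/r$. At accuracy $\varepsilon$, we may thus reshuffle the endpoints of all paths inside a tube of length $r$ and width $\sqrt{r\varepsilon}$. Lemma 1 shows that few such tubes are needed, which leads to the following result.

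**Theorem 2 (Worst-case bias of WGAN-GP).** *Let $d\ge4$ and $\lambda\ge1$, and let $\sigma$ be given by Eq. (3). With the supremum taken over distributions on the unit ball,*
$$
\tfrac23\,\lambda^{-1/(d-1)}\ \le\ \sup_{P,Q}\big[G^\sigma_\lambda(P,Q)-W(P,Q)\big]\ \le\ 2560\,\lambda^{-1/(d-1)}.
$$

*Proof.* See App. B. ∎

Both constants are independent of $d$. Unless $\lambda$ is exponential in $d$, the worst-case bias is therefore comparable to the radius of the data. The hard instance is natural: $P$ and $Q$ are two large independent samples from the same uniform distribution.

## 4 THE OPTIMAL SAMPLER

In that instance, mass needs to move only a short distance, but Eq. (3) rarely draws a short segment. Perturbing the data points covers short paths well, but covers long thin tubes poorly. We combine these methods across all scales.

**The sampler:** Define
$$
\beta_d=\max\Big\{\frac{d+3}{4},\ \frac{d^2+1}{3d-1}\Big\},\qquad \varepsilon=\lambda^{-1/\beta_d}.
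$$
The first expression is the larger for $d<7$, and the second for $d>7$.

Draw $X\sim P$ and $Y\sim Q$ independently, and swap them with probability $1/2$. Let $e=(Y-X)/|Y-X|$, or any unit vector if $X=Y$. Draw $t$ uniformly from $\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap(0,1]$, $S$ uniformly from $[0,1]$, and $\xi$ uniformly from the unit ball. Return one of these four points with equal probability:
$$
2\xi,\qquad X+2\varepsilon S\frac{\xi}{|\xi|},\qquad X+4t\xi,\qquad X+2tSe+20\sqrt{t\varepsilon}\,\xi.\tag{5}
$$

**Theorem 3 (Minimax bias of gradient penalties).** *Let $d\ge2$, $k\ge1$ and $\lambda\ge2$. With the supremum taken over distributions on the unit ball,*
$$
(\lambda k^2)^{-1/\beta_d}\ \lesssim\ \inf_{k\text{-samplers}}\ \sup_{P,Q}\big[G^\sigma_\lambda(P,Q)-W(P,Q)\big]\ \lesssim\ \lambda^{-1/\beta_d}\log^3\lambda .
$$
*The upper bound is attained by the 1-sampler in Eq. (5).*

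*Proof.* See App. C. ∎

The second point in Eq. (5) lets the flow leave an atom. To interpret the other three, consider a tube of width $w=\sqrt{t\varepsilon}$ that carries mass $m$ at distance $t$ from its sources. Up to logarithms, these three points give the tube the densities
$$
1,\qquad m\,t^{-d},\qquad m^2/(tw^{d-1}).
$$
The uniform point serves light tubes, the perturbed point serves short tubes, and the interpolated point serves heavy tubes. The exponent $\beta_d$ comes from the worst choice of $t$ and $m$. The lower bound hides many such tubes, so that a sampler can locate one only by seeing both of its endpoints.

## 5 PENALTIES WITH DIMENSION-FREE GUARANTEES

Thm. 3 rules out a uniformly accurate penalty with a moderate weight in high dimension. We now fix $\sigma$ and ask when it does enforce the constraint. Assume that $\sigma$ has a finite first moment and a density $\rho$ that is positive and continuous on an open convex set $\Omega$ and zero elsewhere. Define
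$$
M^\pm(x,v,\kappa)=\int_0^\infty\frac{\rho(x\pm tv)}{\rho(x)}(1\pm\kappa t)_+^{d-1}\,dt,
\qquad
\Lambda(\sigma)=\sup_{x\in\Omega,\,|v|=1,\,\kappa\in\mathbb R}\min\{M^+,M^-\}.
$$
These weights also appear in the localization lemma of Lovász and Simonovits (1993). There they give bounds on isoperimetric constants that are often loose. For gradient penalties they give the exact answer.

**Theorem 4 (The exact constant of a gradient penalty).**

*(a) $\Lambda(\sigma)$ is the smallest constant, possibly infinite, for which every critic satisfies*
$$
\inf_{g\in\mathrm{Lip}_1}\mathbb E_\sigma|f-g|\le\Lambda(\sigma)\,\mathbb E_\sigma[\mathcal E_f].
$$

*(b) Suppose $\Lambda(\sigma)<\infty$ and $Q-P=\psi\sigma$ with $|\psi|\le B$. Then*
$$
G_\lambda^\sigma(P,Q)\le\Big(1+\frac{B\Lambda(\sigma)}{4\lambda}\Big)W(P,Q).
$$
*If $\mathcal E_f^2$ is replaced by $\mathcal E_f$ in Eq. (2), the bias is zero for all $\lambda\ge B\Lambda(\sigma)$. For $B=1$, no smaller weight gives zero bias for all such $P,Q$.*

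The squared penalty admits a second bound. Let $C_{\rm P}(\sigma)$ be the Poincaré constant, the least $C$ such that $\mathrm{Var}_\sigma(g)\le C\,\mathbb E_\sigma|\nabla g|^2$ for all Lipschitz $g$.

**Theorem 5 (Log-concave penalty distributions).** *If $\rho$ is log-concave and $Q-P=\psi\sigma$ with $|\psi|\le B$, then the bias is at most $3B^2C_{\rm P}(\sigma)/(4\lambda)$. Moreover, every critic satisfies*
$$
\inf_{g\in\mathrm{Lip}_1}\mathbb E_\sigma|f-g|\le\sqrt{3\,C_{\rm P}(\sigma)\,\mathbb E_\sigma[\mathcal E_f^2]}.
$$

*Proof of Thms. 4 and 5.* See App. D. ∎

For isotropic log-concave $\sigma$, we have $C_{\rm P}(\sigma)=O(\log d)$ (Klartag, 2023), and a recent preprint gives a dimension-free bound (Balasubramanian and Kasiviswanathan, 2026). We illustrate the theorems with two case studies.

**Case study 1 (Gaussian noise).** *Let $\sigma$ be the convolution of $\mathcal N(0,s^2I)$ with a distribution on the centered ball of radius $R$.*

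Comparing each mixture component at $x\pm tv$ and at $x$, and using $(1+u)_+\le e^u$, gives
$$
\frac{\rho(x\pm tv)}{\rho(x)}(1\pm\kappa t)_+^{d-1}\le\exp\Big(\pm ct+\frac{Rt}{s^2}-\frac{t^2}{2s^2}\Big),\qquad c=(d-1)\kappa-\frac{v\cdot x}{s^2}.
$$
One of the two signs makes $\pm c\le0$. Hence $\Lambda(\sigma)\le s\sqrt{2\pi}\,e^{R^2/(2s^2)}$. For $R=0$ the same bound gives $\Lambda(\sigma)=s\sqrt{\pi/2}$, attained at $x=0$, $\kappa=0$.

Now let $P,Q$ be arbitrary distributions on the unit ball. Let $P_s,Q_s$ be their convolutions with the noise (Arjovsky and Bottou, 2017), and take $\sigma=(P_s+Q_s)/2$. Then $B=2$, so in every dimension
$$
1\le\frac{G^\sigma_\lambda(P_s,Q_s)}{W(P_s,Q_s)}\le1+\sqrt{\frac\pi2}\ \frac{s\,e^{1/(2s^2)}}{\lambda}\qquad(P\ne Q).
$$
This does not contradict Thm. 3, because the target is now the Gaussian-smoothed Wasserstein distance (Goldfeld and Greenewald, 2020).

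**Case study 2 (Uniform penalties).** *Let $\sigma$ be uniform on a convex body of diameter $D$.*

Then $\Lambda(\sigma)=D/2$, the constant in the isoperimetric bound of Dyer and Frieze (1991). Midpoints of nearly longest chords, with $\kappa=0$, give the lower bound.

Conversely, suppose that $M^+,M^->m$ on a chord that extends a distance $a$ forward and $b$ backward. By symmetry, let $c=(d-1)\kappa\ge0$. If $c>0$, then $(e^{ca}-1)/c>m$ and $(1-e^{-cb})/c>m$, so
$$
D\ge a+b>\frac1c\log\frac{1+cm}{1-cm}\ge2m.
$$
If $c=0$, then $a,b>m$ directly.

On $[0,1]^d$, the unsquared penalty thus needs the weight $\sqrt d/2$ to be exact for $B=1$. The squared penalty has bias at most $3/(4\pi^2\lambda)$, since $C_{\rm P}=\pi^{-2}$.

## 6 CONCLUSIONS

We found the worst-case bias of WGAN-GP for $d\ge4$, the optimal exponent among all minibatch samplers for $d\ge2$, and the exact constant of a penalty with a given density. Better sampling reduces the exponent in the required weight by a factor of about three, but only further assumptions on the distributions, such as smoothing, can remove its growth with the dimension. We have not determined the sharp logarithmic factor or the sharp dependence on $k$ in Thm. 3, nor the exact rate of Eq. (3) for $d\le3$.

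---

# Supplementary Materials

## A The two-sided penalty

The two-sided penalty is at least the one-sided penalty. It thus suffices to approximate any critic $f$ uniformly by critics whose two-sided penalty is nearly $\mathbb E_\sigma[\mathcal E_f^2]$ or less.

Fix a small $\delta>0$. Take a fine grid whose faces are $\sigma$-null. Select finitely many of its open cubes, of total mass at least $1-\delta$, such that on each cube $|\nabla f-a|\le\delta$ for some vector $a$. Leave $f$ unchanged on the cubes with $|a|\ge1$.

On each other cube, choose $b\perp a$ with $|a|^2+|b|^2=1$, and add the function
$$
\chi(z)\,\zeta(Kb\cdot z+\theta)/K.
$$
Here $\chi$ is a smooth $[0,1]$-valued cutoff supported in the cube, equal to 1 on all but a fraction $\delta$ of its mass. The function $\zeta$ is smooth and periodic, with $|\zeta'|\le1$ and equality outside a fraction $\delta$ of the period. By averaging, some phase $\theta$ makes $|\zeta'|=1$ on all but a fraction $\delta$ of the cube's mass.

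The added gradient is $\chi\zeta'b+O(1/K)$. For large $K$, the new gradient has norm at most $1+2\delta$ on the cube, and at least $1-2\delta$ outside a fraction $2\delta$ of its mass. The new two-sided penalty is therefore at most $\mathbb E_\sigma[\mathcal E_f^2]+O(\delta)$, and $f$ has changed by $O(1/K)$. ∎

## B Proof of Theorem 2

### B.1 Upper bound

**An estimator from a partition:** Let $\pi$ be an optimal coupling, and restrict $\Gamma$ to pairs in the unit ball. Partition $\Gamma$ into finitely many Borel cells $A$, ignoring those with $m_A=\pi(A)=0$. Let $P_A,Q_A$ be the marginals of $\pi|_A$, and set $p_A=dP_A/dP$ and $q_A=dQ_A/dQ$. Then
$$
\tilde\pi=\sum_A P_A\otimes Q_A/m_A
$$
is a coupling of $P$ and $Q$. Its density with respect to $P\otimes Q$ is $b(x,y)=\sum_Ap_A(x)q_A(y)/m_A$.

With $Z$ as in Eq. (3), put $U=b(X,Y)(Y-X)$. Integrating over $T$ shows that Eq. (4) holds, and $\mathbb E|U|=\int|y-x|\,d\tilde\pi$.

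Since $\sum_Ap_Aq_A\le1$, the Cauchy–Schwarz inequality gives $b^2\le\sum_Ap_Aq_A/m_A^2$. Hence
$$
\mathbb E|U|^2\le\sum_Ar_A^2,\qquad r_A=\sup\{|y'-x|:(x,y),(x',y')\in A\}.\tag{6}
$$
We now choose the cells, given a parameter $\varepsilon\in(0,1]$.

**Short pairs:** Cover the unit ball with at most $(3/\varepsilon)^d$ balls of radius $\varepsilon$. Group the pairs with $|y-x|\le\varepsilon$ by the first ball that contains $x$. These cells have $r_A\le3\varepsilon$, so each costs at most $3\varepsilon m_A$ under $\tilde\pi$.

**Long pairs:** For $r=2^j\varepsilon<2$ with $j\ge0$, consider the pairs with $|y-x|\in(r,2r]$. Set $w=\sqrt{r\varepsilon}/32\le r/32$. The *core* of a pair is the part of $[x,y]$ within $r/8$ of its midpoint. Choose a maximal family of pairs, called *centers*, whose cores are more than $w$ apart. Assign each pair to the first center whose core is within $w$ of its own.

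Let $V_d$ be the volume of the unit ball, so that $V_d\le2V_{d-1}$. The $w/2$-neighborhoods of the centers' cores are disjoint and lie in the ball of radius 2. Each has volume at least $V_{d-1}(w/2)^{d-1}r/4$. The number of centers is thus at most
$$
16(4/w)^{d-1}/r=16\cdot128^{d-1}(r\varepsilon)^{(1-d)/2}/r.\tag{7}
$$

Fix a center with midpoint $o$ and direction $e$, and a pair $(x,y)$ in its cell with direction $v$. There are core points $z$ and $o+se$, with $|s|\le r/8$, at distance at most $w$. A core point is at distance between $3r/8$ and $9r/8$ from both ends of its segment. Lemma 1 therefore gives $|v-e|\le8w/(3r)$.

Write $y=z+\alpha v$. Then
$$
|y-o-(s+\alpha)e|\le w+\alpha|v-e|\le4w\le r/8,\qquad s+\alpha\in[r/4,5r/4].
$$
The symmetric statement holds for $x$. For any two pairs $(x,y),(x',y')$ in the cell, it follows that $u=y'-x$ satisfies $u\cdot e\ge r/4$ and $|u|\le3r$, and that its component orthogonal to $e$ has norm at most $8w$. Consequently $r_A\le3r$, and
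$$
|u|\le u\cdot e+\frac{(8w)^2}{2\,u\cdot e}\le u\cdot e+\frac\varepsilon8 .
$$
The integral of $(y-x)\cdot e$ depends only on the marginals. The cost of this cell under $\tilde\pi$ is therefore at most its cost under $\pi$ plus $\varepsilon m_A/8$.

**Combining the cells:** We have shown that $\mathbb E|U|\le W+3\varepsilon$. By Eqs. (6) and (7), and because $d\ge4$,
$$
\mathbb E|U|^2\le\Big(9\cdot3^d+144\cdot128^{d-1}\sum_{j\ge0}2^{-j(d-3)/2}\Big)\varepsilon^{2-d}\le500\cdot128^{d-1}\varepsilon^{2-d}.
$$
Take $\varepsilon=640\lambda^{-1/(d-1)}$. If $\varepsilon\le1$, Lemma 2 bounds the bias by $3\varepsilon+125\cdot5^{1-d}\varepsilon\le4\varepsilon$. If $\varepsilon>1$, the estimator $U=Y-X$ gives $G_\lambda^\sigma\le2+1/\lambda\le4\varepsilon$. ∎

### B.2 Lower bound

Draw $x_1,\dots,x_n,y_1,\dots,y_n$ independently and uniformly from the unit ball, and let $P,Q$ be the two empirical distributions. Almost surely, any four of these points are affinely independent. The segments $[x_i,y_j]$ then meet only at common endpoints.

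Fix $h,\delta>0$. Let $H:\mathbb R\to[0,1]$ be smooth with $0\le H'\le1+\delta$, equal to 0 on a neighborhood of $(-\infty,0]$ and to 1 on a neighborhood of $[1,\infty)$. On a thin neighborhood of $[x_i,y_j]$, define
$$
f(z)=h\,H\!\left(\frac{(z-x_i)\cdot(y_j-x_i)}{|y_j-x_i|^2}\right).
$$
If the neighborhoods are thin enough, they overlap only near common endpoints, where the formulas give the same constant. Multiplying by a cutoff equal to 1 near the segments yields a critic.

This critic has $f(x_i)=0$, $f(y_j)=h$, and $|\nabla f|\le(1+\delta)h/|y_j-x_i|$ on $[x_i,y_j]$. Letting $\delta\to0$ gives
$$
G_\lambda^\sigma(P,Q)\ge h-\frac\lambda{n^2}\sum_{i,j}\Big(\frac h{|y_j-x_i|}-1\Big)_+^2 .
$$
The density of $|y_j-x_i|$ at $s$ is at most $d\,s^{d-1}$. Each summand thus has expectation at most
$$
d\int_0^h(h-s)^2s^{d-3}\,ds=\frac{2h^d}{(d-1)(d-2)}\le\frac{h^d}3 .
$$
Take $h=\lambda^{-1/(d-1)}$. Since $\mathbb E\,W(P,Q)\to0$ as $n\to\infty$, the supremum of the bias is at least $2h/3$. ∎

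## C Proof of Theorem 3

### C.1 Upper bound

Let $\rho$ be the density of the sampler in Eq. (5), and let $N\lesssim\log\lambda$ be the number of scales $t$.

**Random paths:** Draw $(x,y)$ from an optimal coupling $\pi$. Pairs with $x=y$ need no path. Otherwise, write $y=x+rv$ with $|v|=1$, and draw $\eta$ uniformly from the unit ball of $v^\perp$. For $0\le\tau\le r$, define
$$
\gamma(\tau)=x+\tau v+h(\min\{\tau,r-\tau\})\,\eta,\qquad h(s)=\min\{s,\sqrt{\varepsilon s}\}.
$$
This path joins $x$ to $y$ inside the ball of radius 2. Its speed is at most $1+(h')^2/2\le3/2$. Its length is therefore at most
$$
r+\int_0^1h'(s)^2\,ds=r+\varepsilon+\tfrac\varepsilon4\log\tfrac1\varepsilon .
$$

Let $\varphi$ be the density of the occupation measure $\mathbb E\int_0^r\delta_{\gamma(\tau)}\,d\tau$. Given $(x,y)$, this density equals $1/(V_{d-1}h^{d-1})$ on each cross-section of the tube, where $h$ is the radius of that cross-section.

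Let $u$ be the density of the vector measure $\mathbb E\int_0^r\gamma'(\tau)\delta_{\gamma(\tau)}\,d\tau$ with respect to $\sigma$. By the fundamental theorem of calculus, $U=u(Z)$ satisfies Eq. (4). Moreover,
$$
\mathbb E|U|\le W+\varepsilon+\tfrac\varepsilon4\log\tfrac1\varepsilon,\qquad \mathbb E|U|^2\le\tfrac94\int\varphi^2/\rho .\tag{8}
$$

Split $\varphi$ into $2(N+1)$ pieces, according to the nearer endpoint and to whether $\min\{\tau,r-\tau\}$ lies in $[0,\varepsilon]$ or in one of the intervals $(t,2t]$. The sampler is symmetric in $P$ and $Q$, so it suffices to treat the pieces with $\tau\le r/2$. We call them $\varphi_0$ and $\varphi_t$.

**The initial piece:** For $\tau\le\varepsilon$ the tube is a cone, so
$$
\varphi_0(z)\lesssim\int_{|z-x|\le2\varepsilon}|z-x|^{1-d}\,dP(x)\lesssim\varepsilon\rho(z).
$$
The last step uses the second point in Eq. (5). Since $\int\varphi_0\le\varepsilon$, we obtain $\int\varphi_0^2/\rho\lesssim\varepsilon^2$.

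**The piece at scale $t$:** Set $w=\sqrt{t\varepsilon}\le t$, and fix $z$ with $|z|\le2$. Let $A$ be the set of pairs in $\Gamma$ for which
$$
|z-x-\tau v|\le2w\quad\text{for some }\tau\in(t,2t]\text{ with }\tau\le r/2.
$$
Put $m=\pi(A)$. At this scale the tube radius lies in $[w,\sqrt2w]$, so
$$
\varphi_t(z)\lesssim m\,w^{1-d}.\tag{9}
$$

We next bound $\rho(z)$ from below. The first point in Eq. (5) gives $\rho(z)\gtrsim1$. Every pair in $A$ has $|z-x|\le4t$, so the third point gives $N\rho(z)\gtrsim mt^{-d}$.

For the fourth point, take $(x,y),(x',y')\in A$, with corresponding points $p=x+\tau v$ and $p'=x'+\tau'v'$. These are within $4w$ of each other, and more than $t$ from the ends of their segments. Lemma 1 gives $|v-v'|\le4w/t$. Writing $y'=p'+\alpha v'$, we obtain
$$
|y'-x-(\tau+\alpha)v|\le4w+4\alpha w/t\le4(\tau+\alpha)w/t.
$$
Any nonzero vector $a$ satisfies $|a/|a|-v|\le2|a-v|$. The direction $e$ from $x$ to $y'$ therefore satisfies $|e-v|\le8w/t$. If $y'=x$, the last display forces $8w/t\ge2$, so the same bound holds for any $e$.

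It follows that $|x+\tau e-z|\le18w$. Hence $|x+2tSe-z|\le19w$ whenever $2tS\in[\tau-w,\tau]$, an event of probability $w/(2t)$. The measure $P\otimes Q$ dominates the product of the two marginals of $\pi|_A$, which has mass $m^2$. The fourth point thus gives $N\rho(z)\gtrsim m^2(w/t)w^{-d}$.

Combining the three bounds with the inequality of arithmetic and geometric means,
$$
N\rho(z)\gtrsim1+\frac m{t^d}+\frac{m^2}{tw^{d-1}}\ge m\max\big\{t^{-d},(tw^{d-1})^{-1/2}\big\}.
$$
Together with Eq. (9) and $\int\varphi_t\le t$, this gives
$$
\int\frac{\varphi_t^2}\rho\lesssim N\min\Big\{t^{\frac{d+3}2}\varepsilon^{\frac{1-d}2},\ t^{\frac{7-d}4}\varepsilon^{\frac{1-d}4}\Big\}\le N\varepsilon^{1-\beta_d}.
$$
For $d\le7$, the last inequality follows from the second term and $t\le1$. For $d>7$, the first term increases with $t$ and the second decreases. They agree at $t=\varepsilon^{(d-1)/(3d-1)}$, where both equal $\varepsilon^{-(d-1)(d-2)/(3d-1)}=\varepsilon^{1-\beta_d}$.

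**Combining the scales:** The Cauchy–Schwarz inequality gives $\int\varphi^2/\rho\lesssim N^3\varepsilon^{1-\beta_d}$. Since $\lambda=\varepsilon^{-\beta_d}$, Lemma 2 and Eq. (8) bound the bias by a multiple of $N^3\varepsilon$. ∎

### C.2 Lower bound

Fix a $k$-sampler. In this subsection, $\varepsilon,r,a$ are parameters to be chosen. They satisfy
$$
\varepsilon\le r\le\tfrac1{10},\qquad w:=\sqrt{r\varepsilon}\le a\le r.
$$

**Random instance:** Let $c_1,\dots,c_n$ be the points of $6r\mathbb Z\times8a\mathbb Z^{d-1}$ with norm at most $1/2$, so that $n\gtrsim1/(ra^{d-1})$. Draw all $p_i,q_i$ independently and uniformly from the ball of radius $a$ in $\mathbb R^{d-1}$. Set
$$
x_i=c_i+(0,p_i),\qquad y_i=c_i+(r,q_i),\qquad L_i=|y_i-x_i|\in[r,\sqrt5r].
$$
Let $P$ and $Q$ be uniform on the $x_i$ and on the $y_i$. Then $W(P,Q)\le\frac1n\sum_iL_i$.

For $i\ne j$ we have
$$
|y_i-x_j|\ge L_j+\varepsilon.\tag{10}
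$$
Indeed, if $c_i$ and $c_j$ have different first coordinates, then $|y_i-x_j|\ge5r$. Otherwise,
$$
|y_i-x_j|-L_j\ge\sqrt{r^2+36a^2}-\sqrt{r^2+4a^2}\ge\frac{32a^2}{9r}\ge\varepsilon .
$$

**A critic that violates the constraint only in thin tubes:** Define
$$
T_i=\{(1-s)x_i+sy_i+(0,\zeta):\ s\in[\tfrac13,\tfrac23],\ |\zeta|\le3w\}.
$$
Define $T_i^+$ in the same way, with $s\in[\frac14,\frac34]$ and $|\zeta|\le4w$. Let $D(x,z)$ be the infimum of the weighted lengths of polygonal paths from $x$ to $z$, with weight $1+3\varepsilon/r$ on $\bigcup_iT_i$ and weight 1 elsewhere.

We claim that $D(x_i,y_i)\ge L_i+\varepsilon$. Only paths of Euclidean length at most $L_i+\varepsilon$ need to be considered. Such a path lies in an ellipsoid with foci $x_i,y_i$. It therefore stays within $\frac12\sqrt{2L_i\varepsilon+\varepsilon^2}\le1.2w$ of the line through them. Measured at a fixed first coordinate, this distance is at most $(L_i/r)\cdot1.2w<3w$. The path thus has length at least $r/3$ inside $T_i$, which proves the claim.

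Put $f(z)=\min_j[D(x_j,z)-L_j]$. Then $f(x_i)\le-L_i$, while the claim and Eq. (10) give $f(y_i)\ge\varepsilon$. Hence $\mathbb E_Q[f]-\mathbb E_P[f]\ge W+\varepsilon$.

The function $f$ is $(1+3\varepsilon/r)$-Lipschitz, and locally 1-Lipschitz outside $\bigcup_iT_i$. Mollifying it at a radius that tends to zero shows that
$$
G_\lambda^\sigma-W\ge\varepsilon-9\lambda\frac{\varepsilon^2}{r^2}\,\sigma\Big(\bigcup_iT_i^+\Big).\tag{11}
$$

**The sampler misses the tubes:** Generate the minibatch by drawing $k$ uniform indices for each distribution. The two lists share an index with probability at most $k^2/n$.

Suppose they do not, and condition on the indices, the observed points, and the output $Z$. For every $i$, at least one of $p_i,q_i$ is still uniform and independent of the other. The event $Z\in T_i^+$ forces $(1-s)p_i+sq_i$ into a given ball of radius $4w$, where $s\in[\frac14,\frac34]$ is determined by $Z$. Its conditional probability is at most $(16w/a)^{d-1}$.

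Also, $T_i^+$ lies in the deterministic set $c_i+[0,r]\times\{|\zeta|\le5a\}$. A point belongs to at most $2^{d-1}$ of these sets. Averaging over the instance, we find $P,Q$ for which
$$
\sigma\Big(\bigcup_iT_i^+\Big)\lesssim k^2ra^{d-1}+(w/a)^{d-1}.\tag{12}
$$

**Choosing the parameters:** For $d\le7$, take $r=1/10$ and $a=\varepsilon^{1/4}$. The right side of Eq. (12) is then $\lesssim k^2\varepsilon^{(d-1)/4}$.

For $d>7$, take $a=r=\varepsilon^{(d-1)/(3d-1)}$. Then $(w/a)^{d-1}=r^d$, and the right side is at most $2k^2r^d$.

Both choices are admissible for small $\varepsilon$. In both cases, the subtracted term in Eq. (11) is $\lesssim\lambda k^2\varepsilon^{1+\beta_d}$. Taking $\varepsilon=c_d(\lambda k^2)^{-1/\beta_d}$, with $c_d$ small enough, leaves a bias of at least $\varepsilon/2$. ∎

## D Proofs of Theorems 4 and 5

### D.1 The flow along a ray

Let $Q-P=\psi\sigma$ with $|\psi|\le B$, and apply Thm. 1 to $q=\psi\rho$. Parameterize each ray $I$ by $t=g(z)$, which is arc length, and put $\omega=\rho J_I$. Since $\mathbb E_\sigma|g|<\infty$, almost every ray has $\int(1+|t|)\,\omega\,dt<\infty$. Define the flow
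$$
F_I(s)=\int_{t>s}\psi\omega\,dt=-\int_{t<s}\psi\omega\,dt .
$$

We first show that $F_I\ge0$. An optimal coupling from $q_-\,dz$ to $q_+\,dz$ moves almost every point forward along its unique ray. Consider any measurable set of rays, and let $E$ be the part of their union within $\mathcal T$ where $g>s$. No mass leaves $E$, so $\int_Eq\,dz\ge0$.

As the set of rays is arbitrary, $F_I(s)\ge0$ for almost every $I$. This holds simultaneously for all rational $s$, and hence for all $s$ by continuity. Therefore
$$
0\le F_I(s)\le B\min\Big\{\int_{t>s}\omega,\ \int_{t<s}\omega\Big\}.\tag{13}
$$

Fubini's theorem gives $\int\psi\phi\,\omega=\int F_I\phi'$ for any Lipschitz $\phi$ on $I$. Along the ray, $g'=1$ and $(f-g)'\le\mathcal E_f$. Thus
$$
\int\psi g\,\omega=\int F_I,\qquad \int\psi(f-g)\,\omega\le\int F_I\,\mathcal E_f .\tag{14}
$$
Integrated over $\nu$, the two left sides become $W$ and $\mathbb E_Q[f]-\mathbb E_P[f]-W$.

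We also use the Hahn–Banach formula for the distance to a convex set in $L^1(\sigma)$:
$$
\inf_{g\in\mathrm{Lip}_1}\mathbb E_\sigma|f-g|=\sup_{|\psi|\le1,\ \mathbb E_\sigma\psi=0}\Big(\mathbb E_\sigma[\psi f]-\sup_{g\in\mathrm{Lip}_1}\mathbb E_\sigma[\psi g]\Big).\tag{15}
$$
Only mean-zero $\psi$ contribute, because $\mathrm{Lip}_1$ contains the constants. Each such $\psi$ corresponds to the pair $P=\sigma$, $Q=(1+\psi)\sigma$.

### D.2 Upper bounds in Theorem 4

Write $\Lambda=\Lambda(\sigma)$ and assume that it is finite. At an interior point $s$ of a ray, concavity of $J_I^{1/(d-1)}$ provides a $\kappa$ such that
$$
J_I(s+t)\le J_I(s)(1+\kappa t)_+^{d-1}.
$$
If this point lies in $\Omega$, Eq. (13) gives $F_I(s)\le B\Lambda\omega(s)$. Otherwise, convexity of $\Omega$ implies that $\omega$ vanishes on one side of $s$, so $F_I(s)=0$. Hence
$$
F_I\mathcal E_f\le B\Lambda\,\mathcal E_f\,\omega
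\qquad\text{and}\qquad
F_I\mathcal E_f\le\lambda\mathcal E_f^2\omega+\frac{B\Lambda}{4\lambda}F_I .
$$
Insert these bounds in Eq. (14) and integrate over the rays. The first shows that the unsquared penalty has zero bias for $\lambda\ge B\Lambda$. The second gives the bound on $G_\lambda^\sigma$.

By Eq. (15), zero bias at weight $\lambda$ for all pairs with $B=1$ is equivalent to the inequality in (a) with constant $\lambda$. That inequality therefore holds with constant $\Lambda$. Both sharpness claims follow once we show that this constant cannot be reduced.

### D.3 Sharpness in Theorem 4

Let $0<\Lambda'<\Lambda$, and choose $(x,v,\kappa)$ with $M^+,M^->\Lambda'$. By Fatou's lemma we may assume $\kappa\ne0$. Replacing $(v,\kappa)$ with $(-v,-\kappa)$ if necessary, we may assume $\kappa>0$.

Put $R=1/\kappa$, and move the origin to $x-Rv$. In polar coordinates $z=r\theta$, the density of $\sigma$ is $\omega_\theta(r)=\rho(r\theta)r^{d-1}$. In these coordinates,
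$$
M^-=\frac{\int_0^R\omega_v}{\omega_v(R)},\qquad M^+=\frac{\int_R^\infty\omega_v}{\omega_v(R)}.
$$
The density $\rho$ is lower semicontinuous everywhere and continuous at $x$. Fatou's lemma therefore gives $\eta\in(0,R/2)$ and a neighborhood of $v$ on which
$$
\min\Big\{\int_\eta^{R-\eta}\omega_\theta,\ \int_{R+\eta}^\infty\omega_\theta\Big\}\ge\Lambda'm(\theta),\qquad m(\theta):=\sup_{|r-R|\le\eta}\omega_\theta(r)\in(0,\infty).
$$

Let $\chi\ge0$ be a nonzero smooth function on the sphere, supported in this neighborhood. Let $H$ increase smoothly from 0 to 1 on $[R-\eta,R+\eta]$ and be constant on either side. Let $f_0(r)=r$ for $r\ge\eta$, and $f_0(r)=(r^2+\eta^2)/(2\eta)$ otherwise. Consider the critic
$$
f(r\theta)=f_0(r)+\delta\chi(\theta)H(r),\qquad\delta>0.
$$
Its angular gradient is $O(\delta)$ and orthogonal to its radial gradient. Thus $\mathcal E_f\le\delta\chi H'+O(\delta^2)$ uniformly, and
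$$
\mathbb E_\sigma[\mathcal E_f]\le\delta\int\chi m\,d\theta+O(\delta^2).
$$

For any $g\in\mathrm{Lip}_1$, the function $r\mapsto g(r\theta)-r$ is nonincreasing. Let $c$ be its value at $R$. Then $g-f\ge c$ on $[\eta,R-\eta]$, and $f-g\ge\delta\chi(\theta)-c$ on $[R+\eta,\infty)$. Since $c_++(\delta\chi-c)_+\ge\delta\chi$,
$$
\mathbb E_\sigma|f-g|\ge\Lambda'\delta\int\chi m\,d\theta .
$$
Letting $\delta\to0$ shows that any valid constant is at least $\Lambda'$. ∎

### D.4 Proof of Theorem 5

Now $\omega=\rho J_I$ is log-concave on almost every ray. On rays where it has positive mass, let $s_I^2$ be the variance of the normalized density. A log-concave density on the line satisfies
$$
\min\Big\{\int_{t>s}\omega,\ \int_{t<s}\omega\Big\}\le\sqrt3\,s_I\,\omega(s)
$$
(Bobkov, 1999, Prop. 4.1). By Eq. (13),
$$
F_I\mathcal E_f\le\lambda\mathcal E_f^2\omega+\frac{3B^2s_I^2}{4\lambda}\,\omega .
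$$
The coordinate along the ray is $g$ itself, so $s_I^2\int\omega\le\int(g-\mathbb E_\sigma g)^2\omega$. Integrating Eq. (14) over the rays gives
$$
\mathbb E_Q[f]-\mathbb E_P[f]-W\le\lambda\,\mathbb E_\sigma[\mathcal E_f^2]+\frac{3B^2}{4\lambda}\mathrm{Var}_\sigma(g).
$$
Since $g$ is 1-Lipschitz, $\mathrm{Var}_\sigma(g)\le C_{\rm P}(\sigma)$, which proves the bound on the bias. For the second claim, set $B=1$, apply Eq. (15), and minimize over $\lambda>0$. ∎
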